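# A Length Inequality for Convex Descent and the Convergence of Trust–Region Interior–Point Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iterates of the trust–region interior–point algorithms of Dennis and Vicente converge when the objective is convex, continuously differentiable, and has a compact level set. We assume bounded Hessian approximations and a scaled angle condition on the trial steps, which Cauchy steps always satisfy. For every scaling exponent $\frac12\le p<1$, the iterates have finite length and converge to a minimizer. For every $p\ge1$, convergence can fail for a $C^\infty$ convex function of two variables. The proof rests on a new inequality for paths in $\mathbb R^m$ that are cut off by half–spaces. The same inequality shows that convexity and the existence of a minimizer can replace analyticity and the Kurdyka–Łojasiewicz property in the descent theorems of Absil, Mahony and Andrews and of Attouch, Bolte and Svaiter.

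**Keywords.** trust–region methods, Coleman and Li affine scaling, convex minimization, convergence of iterates, finite length, variable metric methods.

**AMS subject classification.** 49M37, 52A20, 90C25, 90C51

## 1. Introduction

Our starting point is the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal B=\{x\in\mathbb R^n: a\le x\le b\},\tag{1}$$

where $a<b$, some bounds may be infinite, and $f$ is convex and continuously differentiable in $\mathcal B$.

For $x\in\mathcal B$ and $s\in\mathbb R^n$, let $D(x,s)$ be the diagonal matrix of distances to the bounds at which $s$ points:

$$D(x,s)_{ii}=\begin{cases}b_i-x_i&\text{if } s_i>0,\\ x_i-a_i&\text{if } s_i\le0,\end{cases}$$

with an infinite entry replaced by $1$. The scaling of Coleman and Li [12] is $D(x)=D(x,-\nabla f(x))$. For any $p>0$, the solutions of (1) are the zeros of $D(x)^p\nabla f(x)$.

Dennis and Vicente [15] build two trust–region interior–point (TRIP) algorithms on this scaling. They prove that $D(x_k)^p\nabla f(x_k)\to0$ for every $p\ge\frac12$. Coleman and Li use $p=\frac12$, while Dennis and Vicente motivate and test $p=1$. The theorem does not distinguish these choices, and it does not say whether $\{x_k\}$ converges when (1) has many solutions.

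The usual tools do not settle this question.

Fejér monotonicity requires a metric whose changes are controlled by a summable sequence [13], or one that is the Hessian of a fixed function [2]. The matrix $D(x)$ can jump whenever a component of the gradient changes sign.

Łojasiewicz arguments tolerate such jumps. They give the general descent theorems of [1, 3], and there are interior–point results for quadratic [20] and definable [11] objectives. But a smooth convex function need not have the Kurdyka–Łojasiewicz property [6]. In fact, exact line search, exact coordinate minimization and mirror descent can all fail to converge on smooth convex functions [7].

The closest geometric work concerns self–contracted curves, along which the distance to every later point decreases. Bounded curves of this kind have finite length, by Manselli and Pucci [16] and, for general norms, Stepanov and Teplitskaya [19]. Curves that follow a varying metric need not be self–contracted. The relaxations in [14] give finite length in the plane, and for small deviations from self–contractedness in higher dimensions. A related planar estimate appears in constrained online optimization [4].

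This paper makes three contributions.

1. An inequality, valid in every dimension, that bounds how deeply a path can be cut off from its own future in terms of its length (Theorem 4.1).
2. The exact range of exponents, $p<1$, for which the TRIP iterates converge on all convex problems with a compact level set (Theorems 4.4 and 6.1). We assume bounded Hessian approximations and the step condition (6) below. No uniqueness, strict complementarity or error bound is needed.
3. Versions of the descent theorems of [1, 3] for all closed convex functions on $\mathbb R^n$ that attain their minimum (Theorem 5.2). Under the usual Lipschitz and step–size assumptions, they cover cyclic block proximal gradient methods, and forward–backward methods whose metrics vary freely between fixed eigenvalue bounds.

Section 2 explains the role of the scaling and states the conditions on the trial steps. The algorithms are given in Section 3 and analyzed in Section 4. Section 5 treats other descent methods, and Section 6 contains two limiting examples and conclusions. Throughout, $\|\cdot\|$ is the Euclidean norm and $v^+$ is the componentwise positive part of $v$.

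## 2. Scaled subproblems and trial steps

The iterates satisfy $a<x_k<b$. We write $g_k=\nabla f(x_k)$, $D_k=D(x_k)$ and $\hat g_k=D_k^pg_k$. The scaled length of a step $s$ from $x$ is

$$\|s\|_x=\|D(x,s)^{-p}s\|.$$

### 2.1. Motivation

The scaling degenerates at the boundary. A nonlinear change of variables removes the degeneracy, but normally it also destroys convexity. The sign rule of Coleman and Li preserves the part of convexity that we need.

Let $p<1$, and define $W:\mathcal B\to\mathbb R^{2n}$ by

$$W_i(x)=\frac{(x_i-a_i)^{1-p}}{1-p},\qquad W_{n+i}(x)=\frac{(b_i-x_i)^{1-p}}{1-p}.$$

If $a_i=-\infty$ we take $W_i(x)=x_i$, and if $b_i=+\infty$ we take $W_{n+i}(x)=-x_i$. Every component of $W$ is continuous and concave. Put

$$\gamma_k=\big(\hat g_k^{\,+},\,(-\hat g_k)^+\big)\in\mathbb R^{2n}.$$

Then $\|\gamma_k\|=\|\hat g_k\|$, and the gradient of $\gamma_k^TW$ at $x_k$ is $g_k$. Since $\gamma_k\ge0$, the function $\gamma_k^TW$ is concave. Therefore

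$$f(y)-f(x_k)\ \ge\ g_k^T(y-x_k)\ \ge\ \gamma_k^T\big(W(y)-W(x_k)\big)\qquad(y\in\mathcal B).\tag{2}$$

Moreover, $t^{1-p}-(t-u)^{1-p}\le ut^{-p}$ for $0\le u<t$. Hence, for strictly feasible $x$ and $x+s$,

$$\big\|(W(x)-W(x+s))^+\big\|\le\frac{\|s\|_x}{1-p}.\tag{3}$$

Only the decreasing components of $W$ are controlled here. That will suffice because $W$ is bounded on bounded sets. For $p\ge1$ the corresponding change of variables is unbounded.

### 2.2. Conditions on the trial steps

Let $H_k$ be symmetric, let $\sigma_k\in[\sigma,1)$ with $\sigma>0$ fixed, and put

$$pred_k(s)=-g_k^Ts-\tfrac12s^TH_ks.$$

As in [15], a trial step obeys

$$\|S_k^{-1}s\|\le\delta_k,\qquad\sigma_k(a-x_k)\le s\le\sigma_k(b-x_k),\tag{4}$$

where $S_k=D_k^p$ in the first algorithm and $S_k=I_n$ in the second. The Cauchy step $c_k$ maximizes $pred_k$ among the steps $-tD_k^{2p}g_k$, $t\ge0$, that satisfy (4). For fixed $\beta\in(0,1]$ and $\theta\in(0,\frac12]$, we require

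$$pred_k(s_k)\ge\beta\,pred_k(c_k),\tag{5}$$

$$pred_k(s_k)\ge\theta\,\|\hat g_k\|\,\|s_k\|_{x_k}.\tag{6}$$

Condition (5) is the one used in [15]. Condition (6) is additional, and is a scaled form of the descent condition in [1]. Some addition is necessary: if $f$ and the model do not depend on one of the variables, then (5) lets that variable oscillate forever.

The Cauchy step always satisfies (6). Indeed, if $c_k=-tD_k^{2p}g_k$, then $\|c_k\|_{x_k}=t\|\hat g_k\|$, and one–dimensional optimality gives $pred_k(c_k)\ge\frac t2\|\hat g_k\|^2$.

The dogleg and conjugate–gradient procedures of [15] produce $c_k$ first and then increase $pred_k$. It is therefore enough to return the last point they generate that passes (6). The constant $\theta$ may be arbitrarily small.

## 3. The algorithms

**ALGORITHM 3.1 (TRIP algorithms with condition (6)).**

1. Choose a strictly feasible $x_0$, a radius $\delta_0>0$, an exponent $p\ge\frac12$, and $\alpha,\eta\in(0,1)$.
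2. For $k=0,1,2,\dots$:
   - 2.1. If $\hat g_k=0$, stop.
   - 2.2. Find $s_k$ satisfying (4), (5) and (6).
   - 2.3. If $f(x_k)-f(x_k+s_k)\ge\eta\,pred_k(s_k)$, set $x_{k+1}=x_k+s_k$ and take any $\delta_{k+1}\ge\delta_k$. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\alpha\|S_k^{-1}s_k\|$.

The radius reduction is the one used in the experiments of [15]. A run that stops has found a solution, so we consider only infinite runs.

## 4. Convergence of the iterates

A *cutting sequence* in $\mathbb R^m$ consists of points $w_0,\dots,w_N$ and affine functions $\phi_0,\dots,\phi_{N-1}$, with gradients $u_k$ of norm at most one, such that

$$\phi_k(w_k)\ge0\ge\phi_k(w_j)\qquad\text{for all } j>k.\tag{7}$$

For an interval $I\subset\{0,\dots,N-1\}$ of indices, define

$$d_I=\sum_{k\in I}\phi_k(w_k),\qquad h_I=\max_{j,k\in I}\phi_k(w_j),\qquad\ell_I=\sum_{k\in I}\|w_{k+1}-w_k\|.$$

These are the total depth of the cuts, the largest violation of a cut, and the length. They are zero for the empty interval, and we omit the subscript for the full one. Since $\phi_k(w_N)\le0$, the number $h$ is at most the diameter of the set of points.

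Clearly $d\le\ell$. The next theorem says that $d$ is only a small fraction of $\ell$ once the path is long compared with its diameter.

**THEOREM 4.1.** *For every $m\ge1$ and $0<\epsilon\le1$ there is a constant $C(m,\epsilon)$ such that every cutting sequence in $\mathbb R^m$ satisfies*

$$d\le C(m,\epsilon)\,h+\epsilon\,\ell.\tag{8}$$

*One can take $C(m,\epsilon)=K_m\epsilon^{1-\nu_m}$, where $\nu_m=3\cdot5\cdots(2m+1)$ and $K_m$ depends only on $m$.*

The proof cuts the path into blocks, ending a block as soon as its normals acquire one more dimension. Inductions of this type are familiar from products of projections [17]. A block with a deep cut confines the later points to a pointed cone, up to a small error. Cones with nearly the same axis then give a telescoping sum, in the spirit of [16].

*Proof.* Put $\omega=\epsilon/(m+1)$, $C_0=0$ and $\tau_0=\omega$. For $r=1,\dots,m$, define in turn

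$$A=C_{r-1}+1,\quad\mu=\frac{\omega}{2A},\quad\rho=\frac{\mu\tau_{r-1}}{8r},\quad M=\Big(\frac9\rho\Big)^r,\quad C_r=5AM,\quad\tau_r=\frac{\mu}{10M}.$$

Note that $\tau_r\le\tau_{r-1}/2$. Call an interval $I$ *$r$–flat* if all $u_k$, $k\in I$, lie within $\tau_r$ of one linear subspace of dimension $r$. We prove by induction on $r$ that

$$d_I\le C_rh_I+(r+1)\,\omega\,\ell_I\qquad\text{for every } r\text{–flat } I.\tag{9}$$

Every interval is $m$–flat, so this gives (8).

For $r=0$, use $\phi_k(w_k)\le\phi_k(w_k)-\phi_k(w_{k+1})\le\tau_0\|w_{k+1}-w_k\|$. Now let $r\ge1$. Let $I$ be $r$–flat with subspace $V$, and let $P$ be the orthogonal projector onto $V$.

*Step 1: blocks.* Remove from $I$ its shortest initial interval that is not $(r-1)$–flat, and repeat as long as possible. This divides $I$ into consecutive blocks, of which only the last can be $(r-1)$–flat. Every block $J$ is $(r-1)$–flat once its last index is deleted, and that index contributes at most $h_J$ to $d_J$. By induction,

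$$d_J\le Ah_J+r\omega\,\ell_J.\tag{10}$$

Call $J$ *deep* if it is not $(r-1)$–flat and $h_J>\mu\ell_J$. Then

$$\sum_{J\text{ not deep}}h_J\le h_I+\mu\ell_I.\tag{11}$$

*Step 2: the normals of a deep block.* Fix a deep block $J$ and a unit vector $v\in V$. Some $u_k$, $k\in J$, is farther than $\tau_{r-1}$ from $V\cap v^\perp$. For this index,

$$|u_k^Tv|\ge\tau_{r-1}-\tau_r\ge\tau_{r-1}/2.$$

In particular, the vectors $Pu_k$, $k\in J$, span $V$. Choose $k_1,\dots,k_r\in J$ so that $Pu_{k_1},\dots,Pu_{k_r}$ span a parallelepiped of largest volume. By Cramer's rule, each $Pu_k$ with $k\in J$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $\sum_i|u_{k_i}^Tv|\ge\frac12\tau_{r-1}\|v\|$ for all $v\in V$. It follows that

$$\sum_{i=1}^r|u_{k_i}^Tv|\ge\tfrac12\tau_{r-1}\|Pv\|-r\tau_r\|v\|\qquad(v\in\mathbb R^m).\tag{12}$$

*Step 3: a cone for each deep block.* Choose $j_0,k_0\in J$ with $\phi_{k_0}(w_{j_0})=h_J$, and set

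$$y_J=w_{j_0},\qquad\psi_J=\phi_{k_0}+\frac{\mu}{4r}\sum_{i=1}^r\phi_{k_i},\qquad q_J=\nabla\psi_J.$$

Then $\|q_J\|\le2$ and $\|q_J-Pq_J\|\le2\tau_r$.

Each $\phi_k$ vanishes somewhere on the segment $[w_k,w_{k+1}]$, so $|\phi_k(y_J)|\le\ell_J$ for $k\in J$. Since $\mu\ell_J<h_J$, we obtain

$$\psi_J(y_J)\ge\tfrac34h_J,\qquad\psi_J(w_j)\le2h_I\quad(j\in I).\tag{13}$$

Let $w=w_j$, where $j$ exceeds every index in $J$. By (7), $\phi_{k_0}(w)\le0$ and

$$\phi_{k_i}(w)=-|\phi_{k_i}(w)|\le\ell_J-|u_{k_i}^T(y_J-w)|.$$

Using (12), we get

$$\psi_J(w)\le\tfrac14h_J-\rho\|P(y_J-w)\|+\tau_r\|y_J-w\|.$$

Subtracting this from the first inequality of (13) gives

$$q_J^T(y_J-w)\ge\tfrac12h_J+\rho\|P(y_J-w)\|-\tau_r\|y_J-w\|.\tag{14}$$

*Step 4: summation.* The ball of radius $2$ in $V$ can be divided into at most $(1+8/\rho)^r\le M$ sets of diameter at most $\rho$. Group the deep blocks according to the set that contains $Pq_J$.

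Let $J_1,\dots,J_t$ be the blocks of one group in increasing order. Write $y_i=y_{J_i}$, $\psi=\psi_{J_t}$ and $q=q_{J_t}$. For every $v$,

$$|(q-q_{J_i})^Tv|\le\rho\|Pv\|+4\tau_r\|v\|.$$

Thus (14), with $J=J_i$ and $w=y_{i+1}$, yields

$$\psi(y_i)-\psi(y_{i+1})\ge\tfrac12h_{J_i}-5\tau_r\|y_i-y_{i+1}\|\qquad(i<t).$$

Add these inequalities, and use (13) together with $\sum_i\|y_i-y_{i+1}\|\le\ell_I$. The result is

$$2h_I\ge\psi(y_1)\ge\tfrac12\sum_{i=1}^th_{J_i}-5\tau_r\ell_I.$$

Summing over the groups and adding (11), we find

$$\sum_Jh_J\le(4M+1)h_I+(10M\tau_r+\mu)\ell_I\le5Mh_I+2\mu\ell_I.$$

Since $2A\mu=\omega$, summing (10) now proves (9).

Finally, let $T_r=\max\{(C_r+1)/\omega,\,1/\tau_r\}$. The definitions give $T_0=1/\omega$ and $T_r\le20(144r)^r\,T_{r-1}^{2r+1}$. Since $C_m\le\omega T_m$, the constant has the stated form. □

The next lemma puts the inequality in a form that matches (2) and (3).

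**LEMMA 4.2.** *Let $w_0,\dots,w_N\in\mathbb R^m$ lie in a set of diameter $\Delta$, and let $0<\kappa\le1$. Suppose that numbers $f_0,\dots,f_N$ and nonzero vectors $\gamma_0,\dots,\gamma_{N-1}$ satisfy*

$$f_j-f_k\ge\gamma_k^T(w_j-w_k)\quad(j>k),\qquad f_k-f_{k+1}\ge\kappa\|\gamma_k\|\,\|(w_k-w_{k+1})^+\|.$$

*Then $\sum_k\|w_{k+1}-w_k\|\le C\Delta$, where $C$ depends only on $m$ and $\kappa$.*

*Proof.* Define

$$\phi_k(w)=\frac{\gamma_k^T(w-w_k)+f_k-f_{k+1}}{\|\gamma_k\|}.\tag{15}$$

The $f_k$ are nonincreasing, so $\phi_k(w_j)\le(f_j-f_{k+1})/\|\gamma_k\|\le0$ for $j>k$. We therefore have a cutting sequence, with $\phi_k(w_k)\ge\kappa\|(w_k-w_{k+1})^+\|$.

In each coordinate, the total increase equals the total decrease plus the net change. Hence

$$\ell\le2\sum_k\|(w_k-w_{k+1})^+\|_1+\|w_N-w_0\|_1\le\frac{2\sqrt m}{\kappa}\,d+\sqrt m\,\Delta.$$

Apply (8) with $\epsilon=\kappa/(4\sqrt m)$ and $h\le\Delta$, and move the term $\ell/2$ to the left. □

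The limit is identified by the usual trust–region argument, as in [15].

**LEMMA 4.3.** *Let $p\ge\frac12$ and let $\{H_k\}$ be bounded. If the iterates of Algorithm 3.1 converge, then their limit solves (1).*

*Proof.* Suppose it does not. Then $\|\hat g_k\|$ is bounded away from zero for large $k$. Below, $c$ denotes positive constants independent of $k$.

Since $D_k$ and $g_k$ are bounded and $2p\ge1$, the step $-tD_k^{2p}g_k$ satisfies (4) for $0\le t\le c\min\{1,\delta_k\}$. By (5), for large $k$,

$$pred_k(s_k)\ge c\min\{1,\delta_k\},\qquad\text{and hence}\qquad pred_k(s_k)\ge c\min\{1,\|s_k\|\}.$$

The actual and predicted decreases differ by $o(\|s_k\|)$ as $\|s_k\|\to0$, uniformly in $k$. So every sufficiently late rejected step has $\|s_k\|\ge c$, and consequently $\inf_k\delta_k>0$. Each rejection multiplies the radius by at most $\alpha$, so infinitely many steps are accepted. Each of them lowers $f$ by a fixed amount, which is impossible. □

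**THEOREM 4.4.** *Let $f$ be convex and continuously differentiable in $\mathcal B$, and let $\mathcal L(x_0)=\{x\in\mathcal B:f(x)\le f(x_0)\}$ be compact. Let $\{x_k\}$ be generated by Algorithm 3.1, with either choice of $S_k$, with $\{H_k\}$ bounded, and with $\frac12\le p<1$. Then*

$$\sum_k\|x_{k+1}-x_k\|<\infty,$$

*and $\{x_k\}$ converges to a solution of (1). If $\mathcal B$ is bounded, the sum has a bound that depends only on $\mathcal B$, $p$ and $\eta\theta$.*

*Proof.* Put $w_k=W(x_k)$ and $f_k=f(x_k)$. The first hypothesis of Lemma 4.2 is (2). For an accepted step, (6) and (3) give

$$f_k-f_{k+1}\ge\eta\theta\|\hat g_k\|\,\|s_k\|_{x_k}\ge\eta\theta(1-p)\,\|\gamma_k\|\,\|(w_k-w_{k+1})^+\|.$$

For a rejected step, the first and last expressions are both zero. Lemma 4.2 therefore bounds all partial sums of $\sum_k\|w_{k+1}-w_k\|$ by a fixed multiple of the diameter of $W(\mathcal L(x_0))$.

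On a bounded subset of $\mathcal B$, each $x_i$ is a Lipschitz function of $W_i(x)$. Thus $\{x_k\}$ has finite length, with the stated bound when $\mathcal B$ is bounded. Lemma 4.3 completes the proof. □

## 5. Other descent algorithms

When the cuts control the whole step, boundedness of the iterates need not be assumed.

**LEMMA 5.1.** *Let $0<\kappa\le1$. Suppose that a cutting sequence in $\mathbb R^m$ and a point $z$ satisfy $\phi_k(w_k)\ge\kappa\|w_{k+1}-w_k\|$ and $\phi_k(z)\le0$ for all $k$. Then $\ell\le\Lambda(m,\kappa)\|w_0-z\|$, where $\Lambda$ depends only on $m$ and $\kappa$.*

*Proof.* If $w_0=z$, all steps vanish. Otherwise translate and scale so that $z=0$ and $\|w_0\|=1$. Then $\phi_k(w)\le\|w\|$ for all $w$.

By (8) with $\epsilon=\kappa/2$, every initial part of the sequence satisfies $\ell\le Ah$, where $A\ge1$ depends only on $m$ and $\kappa$. It therefore suffices to bound $\max_k\|w_k\|$.

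Put $R_i=(4A)^i$. Consider those $i\ge1$ for which some point has norm greater than $R_i$, and let $t_i$ be the first index of such a point. The path up to $w_{t_i}$ has length at least $R_i/2$. Hence there are $j_i,k_i<t_i$ such that $y_i=w_{j_i}$ satisfies

$$2R_{i-1}=\frac{R_i}{2A}\le\phi_{k_i}(y_i)\le\|y_i\|\le R_i.$$

If $l>i$, then $\|y_l\|>R_i$, so $j_l\ge t_i>k_i$. Thus $\phi_{k_i}\le0$ on the segment $[0,y_l]$, which contains the point $\|y_i\|\,y_l/\|y_l\|$. It follows that

$$\left\|\frac{y_i}{\|y_i\|}-\frac{y_l}{\|y_l\|}\right\|\ge\frac{\phi_{k_i}(y_i)}{\|y_i\|}\ge\frac1{2A}.$$

At most $(1+4A)^m$ unit vectors can be separated in this way. This bounds the number of such $i$, and hence $\max_k\|w_k\|$. □

Part (a) below uses the descent condition of Absil, Mahony and Andrews [1], who assume an analytic objective. Part (b) uses the conditions of Attouch, Bolte and Svaiter [3], who assume the Kurdyka–Łojasiewicz property.

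**THEOREM 5.2.** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with a nonempty set $X_*$ of minimizers. Let $\{x_k\}$ be a sequence in its domain, and put $s_k=x_{k+1}-x_k$.*

*(a) Suppose that there are $\kappa\in(0,1]$ and nonzero $v_k\in\partial F(x_k)$ with*

$$F(x_k)-F(x_{k+1})\ge\kappa\|v_k\|\,\|s_k\|.$$

*Then $\sum_k\|s_k\|\le\Lambda(n,\kappa)\operatorname{dist}(x_0,X_*)$. In particular, $\{x_k\}$ converges.*

*(b) Suppose that there are $\kappa_1,\kappa_2>0$ and $v_{k+1}\in\partial F(x_{k+1})$ with*

$$F(x_k)-F(x_{k+1})\ge\kappa_1\|s_k\|^2,\qquad\|v_{k+1}\|\le\kappa_2\|s_k\|.$$

*Then $\sum_k\|s_k\|<\infty$, and $\{x_k\}$ converges to a point of $X_*$.*

*Proof.* (a) Use (15) with $w_k=x_k$, $\gamma_k=v_k$ and $f_k=F(x_k)$. The subgradient inequality gives $\phi_k\le0$ at all later iterates and on $X_*$. Lemma 5.1 then applies to every initial part of the sequence.

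(b) If some $s_k=0$, then $x_{k+1}\in X_*$ and the sequence is constant from there on. Otherwise $F(x_k)$ decreases strictly, so no $v_k$ is zero.

Call $k\ge1$ *long* if $\|s_k\|\ge\frac12\|s_{k-1}\|$. If only finitely many indices are long, the steps eventually decrease geometrically and their sum is finite. Otherwise let $k<k'$ be consecutive long indices, and put $L_k=\sum_{k\le j<k'}\|s_j\|$. Then $L_k\le2\|s_k\|$ and $\|v_k\|\le2\kappa_2\|s_k\|$. Therefore

$$\|v_k\|\,\|x_{k'}-x_k\|\ \ge\ F(x_k)-F(x_{k'})\ \ge\ \kappa_1\|s_k\|^2\ \ge\ \frac{\kappa_1}{4\kappa_2}\|v_k\|\,L_k.$$

Since $L_k\ge\|x_{k'}-x_k\|$, part (a) shows that the subsequence with long indices has finite length. Comparing the two ends of the display then gives $\sum L_k<\infty$.

Finally $v_k\to0$, and $\partial F$ has a closed graph, so the limit is a minimizer. □

Part (a) covers every Armijo line search whose directions make an angle with $-\nabla F$ that is bounded away from $\pi/2$.

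For part (b), let $F=f+\chi$ attain its minimum. Here $f$ is convex with an $L$–Lipschitz gradient, and $\chi$ is proper, closed and convex, for instance the indicator function of $\mathcal B$. The variable metric forward–backward step is

$$s_k=\operatorname*{argmin}_s\ \big\{g_k^Ts+\tfrac12s^TM_ks+\chi(x_k+s)\big\},\qquad(\tfrac L2+\kappa_1)I_n\preceq M_k\preceq\lambda I_n.$$

Its optimality condition gives the first inequality in (b). The second holds with $v_{k+1}=g_{k+1}-g_k-M_ks_k$ and $\kappa_2=L+\lambda$. So the iterates converge, with no relation required between $M_k$ and $M_{k+1}$.

If $\chi$ is block separable, the same conclusion holds for the cyclic block proximal gradient method with step size $1/L$ (see [5, 8]). One cycle lowers $F$ by at least $\frac L2\|s_k\|^2$ and provides a subgradient each of whose blocks has norm at most $2L\|s_k\|$.

There is also a consequence in continuous time. On a product of simplices in $\mathbb R^n$, the dynamics of Smith [18] are

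$$\dot x_i=\sum_jx_j(g_j-g_i)^+-x_i\sum_j(g_i-g_j)^+,\qquad g=\nabla f(x),\tag{16}$$

where subscripts denote components and $j$ runs over the simplex that contains $i$. When every simplex is a unit segment, this is the Coleman and Li flow $\dot x=-D(x)\nabla f(x)$ on the unit cube.

**COROLLARY 5.3.** *If $f$ is convex and continuously differentiable, then every solution of (16) with $x(0)>0$ has finite length and converges to a minimizer.*

*Proof.* Put $z_i=g_i-\min_jg_j$, $W_i=2\sqrt{x_i}$ and $\gamma_i=\sqrt{x_i}\,z_i\ge0$. Feasible $x$ and $y$ satisfy $g^T(y-x)=z^T(y-x)$, so (2) holds for these $W$ and $\gamma$. From (16) we have $\dot x_i\ge-nx_iz_i$, so $x(t)$ stays positive. We also have

$$\dot W_i\ge-n\gamma_i,\qquad-\dot f=\sum_{i,j}x_i\big((g_i-g_j)^+\big)^2\ge\|\gamma\|^2.$$

If $\gamma$ vanishes at some time, the solution has reached a minimizer and stays there. On a compact time interval where $\gamma\ne0$, every sufficiently fine partition $\{t_k\}$ has $\|\gamma(t)\|\ge\frac12\|\gamma(t_k)\|$ on $[t_k,t_{k+1}]$. Integrating the two inequalities gives the hypotheses of Lemma 4.2 with $\kappa=1/(2n)$.

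The resulting bound is independent of the interval and the partition. Hence $W(x(t))$ and $x(t)$ have finite length. Since $\int\|\gamma\|^2dt<\infty$, the limit has $\gamma=0$ and is a minimizer. □

## 6. Examples and conclusions

The first example shows that $p<1$ is necessary in Theorem 4.4. Smooth convex functions with oscillating valleys were used against other methods in [7, 9].

**THEOREM 6.1.** *There are a bounded box in $\mathbb R^2$ and a $C^\infty$ convex function on it with the following property. Let $p\ge1$, and run Algorithm 3.1 with $s_k=c_k$, either choice of $S_k$, any bounded $\{H_k\}$, and $\bar\sigma=\sup_k\sigma_k<1$. Then the iterates do not converge, whatever the starting point.*

*Proof.* Write the variables as $(\xi,y)\in[0,b_1]\times[-1,1]$, and define

$$c(\xi)=\sin\log\log(1/\xi),\qquad r=y-c(\xi),\qquad G(\xi,y)=\xi^2(13+r^2),$$

with $G(0,y)=0$. We have $|r|\le2$, and both $\xi c'$ and $\xi^2c''$ tend to zero with $\xi$. So, uniformly in $y$,

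$$G_{\xi\xi}=26+2r^2+o(1),\qquad G_{\xi y}=\xi(4r+o(1)),\qquad G_{yy}=2\xi^2.$$

The determinant of the Hessian is $\xi^2(52-12r^2+o(1))\ge\xi^2(4+o(1))$. Choose $b_1<1$ so small that $G$ is convex, $G\le\frac12$, and $25\xi\le G_\xi\le35\xi$.

Let $f=e^{-1/G}$, with $f=0$ at $\xi=0$. This function is convex because $e^{-1/t}$ is convex and increasing on $[0,\frac12]$. It is $C^\infty$ because $13\xi^2\le G\le17\xi^2$ and each derivative of $G$ grows at most like a power of $1/\xi$. Its minimizers are the points with $\xi=0$.

Suppose that the iterates $(\xi_k,y_k)$ converge. By Lemma 4.3 the limit is $(0,y_*)$. Assume $y_*\ge0$; the other case is the same with signs reversed.

Every step is a nonnegative multiple of $-D_k^{2p}\nabla G$, with $(D_k)_{11}=\xi_k$ and $G_y=2\xi^2r$. Hence $(1-\bar\sigma)\xi_k\le\xi_{k+1}\le\xi_k$, and

$$y_k-y_{k+1}=\frac{2r\,(D_k)_{22}^{2p}\,\xi_k^{2-2p}}{G_\xi/\xi_k}\cdot\frac{\xi_k-\xi_{k+1}}{\xi_k},$$

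where $r$ and $G_\xi$ are evaluated at $(\xi_k,y_k)$.

For large $k$ we have $y_k\ge-\frac14$. If also $c(\xi_k)\le-\frac12$, then $r\ge\frac14$ and $(D_k)_{22}=1+y_k\ge\frac34$. Since $p\ge1$, we have $\xi_k^{2-2p}\ge1$. For such $k$, therefore,

$$y_k-y_{k+1}\ge\frac{(3/4)^{2p}(1-\bar\sigma)}{70}\,\log\frac{\xi_k}{\xi_{k+1}}.\tag{17}$$

The set where $c\le-\frac12$ contains intervals $[\xi',\xi'']$ arbitrarily near zero with $\xi''/\xi'$ arbitrarily large. The indices with $\xi_k$ in such an interval are consecutive, and their logarithms in (17) add up to at least $\log\big((1-\bar\sigma)\xi''/\xi'\big)$. So $y_k$ falls by more than $2$ across one of these intervals, which is impossible. □

The second example shows that the exponent in Theorem 4.1 must grow at least exponentially with the dimension.

**PROPOSITION 6.2.** *For each $m$ there is $K'_m>0$ such that any constant valid in (8) satisfies $C(m,\epsilon)\ge K'_m\,\epsilon^{1-2^{m-1}}$ for all small $\epsilon$.*

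*Proof.* Consider finite lists of pairs $(w_k,\phi_k)$ that satisfy (7) and have all values $\phi_k(w_j)\le1$. We also require every gradient to have first component $-1$ and other components in $[0,2]$. In dimension one, begin with the single pair $w_0=0$, $\phi_0(w)=1-w$.

Given a list in $\mathbb R^r$ and a positive integer $M$, form a list in $\mathbb R^{r+1}$ indexed lexicographically by $(l,i,k)$, with $1\le l\le M^2$ and $1\le i\le M$:

$$w_{lik}=\Big(\frac{w_k+(l+i^2)e_1}{M^2},\ \frac iM\Big),\qquad\phi_{lik}(w,t)=\frac{\phi_k(M^2w)+l+2iMt-i^2}{M^2}.$$

Here $e_1$ is the first coordinate vector. Substitution gives

$$\phi_{lik}(w_{l'i'j})=\frac{\phi_k(w_j)-(l'-l)-(i'-i)^2}{M^2},$$

so the new list has the required properties. Its total depth is $Md$. Its length is at most $2M\ell+5M^2$, where the first term accounts for traversing and restarting the $M^3$ copies and the second for their offsets.

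Apply this construction with $M=q,q^2,q^4,\dots$, where $q$ is a positive integer, until dimension $m$ is reached. Append the last point plus $e_1$, at which every function is nonpositive. We obtain

$$d=q^{2^{m-1}-1},\qquad h\le1,\qquad\ell\le Kq^{2^{m-1}},$$

with $K$ depending only on $m$. Dividing the functions by $2\sqrt m$ gives a cutting sequence. For $q=\lfloor1/(4\sqrt m\,K\epsilon)\rfloor$, inequality (8) yields $C(m,\epsilon)\ge\frac12q^{2^{m-1}-1}$. □

The stationarity theorem of [15] treats all exponents $p\ge\frac12$ alike, but convergence of the iterates separates them. Under the assumptions of Theorem 4.4, the exponent $p=\frac12$ of Coleman and Li gives convergence on every convex problem, and $p=1$ does not. The shape of the trust region affects neither conclusion. By comparison, the analysis in [10] of scalings that ignore the sign of the gradient gives, for general convex objectives, convergence to the solution set.

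Our length bounds grow very rapidly with the dimension and give no rate of convergence. Two questions remain open. One is the best exponent in Theorem 4.1, which lies between $2^{m-1}$ and $\nu_m$. The other is whether the conjugate–gradient steps of [15] give convergent iterates without the test (6) when the matrices $H_k$ are bounded and uniformly positive definite.
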